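# How Much Can a Coordinate Mask Improve Stationarity in DP-SGD?

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang and Xie bound the gradient of DP-SGD on a support of $k$ out of $d$ coordinates when only that support is trained. At a fixed privacy budget, their bound is smaller than the usual dense bound by a factor $\sqrt{d/k}$. We determine the true ratio of the worst-case rates.

Consider full-batch training, with tuned length and tuned constant step size, on a smooth nonconvex risk whose per-example gradients stay within the clipping norm. Normalize the clipping norm, smoothness and initial gap to 1. Let $n=N\mu$ for $N$ records under $\mu^2/2$-zero-concentrated privacy, and suppose $8d\le n^2$. The worst-case mean squared gradient on a fixed support is $\Theta(\sqrt k/n)$ with the mask and
$$\Theta\Big(\frac{\sqrt k}{n}+\frac d{n^2}\log\frac{n^2}d\Big)$$
without it. The mask therefore gains only a constant factor until $d$ nearly reaches $n\sqrt k$. With $k\log(ed/k)$ in place of $k$, the dense rate holds for the $k$ largest gradient coordinates at each iterate.

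The lower bounds come from explicit convex losses. The matching upper bound uses an entropy argument and needs no sparsity or rank assumption. It does need small steps, and a periodic example shows that this cannot be avoided.

## 1 Introduction

Models trained on sensitive records are commonly protected with DP-SGD [1], which clips each per-example gradient and perturbs the average with Gaussian noise. The expected squared length of that noise is proportional to the number $d$ of trained parameters. This has motivated many methods that train fewer parameters.

The method TP-TopK of Zhang and Xie [23] selects $k$ coordinates in a private warm-up and then trains only those. Their main convergence theorem bounds the gradient on the selected coordinates, with a noise term proportional to $k$. They compare it with the standard dense bound, whose noise term is proportional to $d$.

These two bounds measure different quantities. The first controls $k$ partial derivatives, and the second controls all $d$. We ask how large those same $k$ partial derivatives can be when the mask is removed. In a general nonconvex loss, noise in every coordinate can influence every partial derivative, so the answer is not evident.

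The table gives the answer for the mean squared gradient, under the assumptions and normalization of the abstract.

| Training | Coordinates measured | Earlier upper bound | Worst-case rate |
|---|---|---|---|
| masked | its fixed support | $\sqrt k/n$ | $\sqrt k/n$ |
| dense | the same support | $\sqrt d/n$ | $\sqrt k/n+(d/n^2)\log(n^2/d)$ |
| dense | the $k$ largest at each iterate | $\sqrt d/n$ | $\sqrt{k\log(ed/k)}/n+(d/n^2)\log(n^2/d)$ |

For example, when $d=n$ and $k=\log^2n$, the earlier bounds suggest a gain of $\sqrt n/\log n$. The two worst-case rates are in fact of the same order.

Our contributions are the following.

- **Lower bounds.** Four explicit losses show how dense DP-SGD with a constant step can fail on a few coordinates (Theorem 5.1). For $d\ge8$ and $\mu\le\sqrt d/4$, the term $d/n^2$ persists for every rotation-equivariant algorithm with the same privacy guarantee (Theorem 5.2).
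- **The masked guarantee without a mask.** Under the smoothness and variance assumptions of [23], dense DP-SGD satisfies the bound of [23] up to constants and two additional terms (Theorem 6.1). This result covers clipping bias and mini-batch noise.
- **Tight rates.** For tuned full-batch runs with inactive clipping, the upper and lower bounds agree up to absolute constants, including the logarithms (Theorem 6.4).

## 2 Related Work

**Private stationary points.** In the normalization above, noisy gradient descent reaches squared gradient norm $O(\sqrt d/n)$ [22]. For individually smooth losses, Arora et al. [3] obtain $\tilde O((\sqrt d/n)^{4/3})$ and prove a lower bound of order $d/n^2$. Lowy, Ullman and Wright [13] improve the upper bound in low dimension. All these results concern the whole gradient. For plain DP-SGD on a general smooth loss, we know of no earlier bound below $\sqrt d/n$ on the mean square of even one partial derivative.

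**Avoiding the dimension.** Dense DP-SGD has dimension-free guarantees for low-rank generalized linear models [21]. It also has them for convex losses with gradients near a fixed subspace [12] or with small Hessian trace [14]. Other work changes the algorithm, by projection [24], random masks [25], greedy coordinate steps [15] or sparse mean estimation [10]. Our upper bound concerns the unchanged algorithm and assumes no such structure.

**Langevin dynamics.** Our upper bound combines two known tools. One is the Wasserstein analysis of Langevin steps by Durmus, Majewski and Miasojedow [9], which builds on [11] and was used for convex DP-SGD in [14]. The other is the Moreau-envelope method of Davis and Drusvyatskiy [8].

Balasubramanian et al. [4] prove approximate stationarity, in Fisher information, for the law of nonconvex Langevin iterates. At exact equilibrium the gradient is known to be sub-Gaussian with a dimension-free constant [17, 2]. We obtain a consequence of this kind without equilibrium. Charging a correction for the information it uses is an idea from the thermodynamics of feedback [20]. Dimension-free bounds on sampling bias are known for structured potentials [6, 7].

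**Lower-bound techniques.** Our periodic example is a Brownian ratchet [19] driven by discretization, analyzed through a Poisson equation as in [16]. The rotation of a product potential that gathers its bias in one coordinate is taken from [6]. Theorem 5.2 combines a rotation argument in the style of Ng [18] with group privacy [5].

## 3 Our Setting

### 3.1 Problem Setting

A dataset consists of $N$ differentiable losses $\ell_i:\mathbb R^d\to\mathbb R$, with average $L$. As in [23], we condition on the warm-up, so the starting point $\theta_0$ and any learned support are fixed. Norms are Euclidean and $d\ge2$. The symbols $\gtrsim$, $\lesssim$ and $\asymp$ hide absolute constants.

The **dense run** is
$$\theta_{t+1}=\theta_t-\eta\,(g_t+\nu\xi_t).$$
Here $g_t$ is the average of $B$ per-example gradients clipped to norm $C$, the noise level is $\nu>0$, and $\xi_t\sim\mathcal N(0,I_d)$ is fresh. Let $P_A$ project onto the coordinates in $A$. The **masked run** on $A$ applies $P_A$ to the noise and, before clipping, to each gradient.

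Let $\mathcal F_t$ be the history up to $\theta_t$, and write
$$G_t=\nabla L(\theta_t),\qquad b_t=\mathbb E[g_t\mid\mathcal F_t]-G_t,\qquad \bar b=\frac1T\sum_{t<T}\mathbb E\|b_t\|^2 .$$

**Assumption 3.1 (Smoothness and initial gap).** $L$ is $\beta$-smooth, and $L(\theta_0)-\inf L\le\Delta$.

**Assumption 3.2 (Mini-batch variance).** $\mathbb E[\|g_t-G_t-b_t\|^2\mid\mathcal F_t]\le\tau^2/B$.

Let $\mathcal L$ be the class of datasets of $C$-Lipschitz losses that satisfy Assumption 3.1. Clipping is inactive on $\mathcal L$. We use the normalized step size and training length
$$h=\beta\eta,\qquad S=hT.$$

### 3.2 Stationarity on a Family of Supports

For a nonempty family $\mathcal A$ of supports of size $k\ge1$, define
$$R_{\mathcal A}=\frac1T\sum_{t=1}^T\mathbb E\max_{A\in\mathcal A}\|P_AG_t\|^2,\qquad K=k+\log|\mathcal A| .$$
We mainly use two families. For **one support**, $K=k$. For **all supports**, $K\asymp k\log(ed/k)$, and the maximum selects the $k$ largest coordinates of $G_t$.

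Theorem 6.3 of [23] states that for $h\le1$ the masked run satisfies
$$\frac1T\sum_{t<T}\mathbb E\|P_AG_t\|^2\le\frac{2\Delta}{\eta T}+\bar b+\frac{h\tau^2}B+hk\nu^2, \tag{1}$$
with bias and variance measured on $A$. The case $k=d$ is the standard dense bound.

## 4 Privacy Analysis

Neighboring datasets differ by replacing one record. We call an algorithm **$\mu$-private** if it is $\mu^2/2$-zero-concentrated differentially private. This means that its output laws on neighbors have Rényi divergence at most $\omega\mu^2/2$ at every order $\omega>1$.

We use three facts from Bun and Steinke [5].

1. A $\mu$-private algorithm is $(\mu^2/2+\mu\sqrt{2\log(1/\delta)},\delta)$-DP for every $\delta\in(0,1)$.
2. On datasets that differ in $m$ records, its output laws have KL divergence at most $m^2\mu^2/2$.
3. An adaptive sequence of $T$ Gaussian releases with sensitivity $\Lambda$ and noise level $\nu$ is $(\Lambda\sqrt T/\nu)$-private.

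A full-batch step has sensitivity $2C/N$, with or without a mask. Both runs are therefore $\mu$-private when
$$B=N,\qquad \nu^2=Ts^2,\qquad s=\frac{2C}{N\mu}. \tag{2}$$
We charge nothing for choosing the mask.

## 5 Lower-Bound Analysis

**What can go wrong without a mask?** Four losses give four different obstacles.

- On a *slope*, a short run does not reach the minimum.
- In a *bowl*, every coordinate fluctuates, and the largest $k$ fluctuations have total energy of order $hK\nu^2$.
- Near the *cone* $\{(u,y):\|y\|\le u\}$, noise keeps increasing $\|y\|$. The single coordinate $u$ must follow, so its partial derivative stays large.
- In an asymmetric periodic *ratchet*, finite steps give each coordinate a small drift. A rotation adds these drifts in one coordinate.

**Theorem 5.1 (Lower bound for dense DP-SGD).** Suppose $h\le1$, $S\ge2$ and $\max\{\beta\Delta,\,hd\nu^2\}\le C^2$. Let $\mathcal A$ be one support or all supports. Some dataset in $\mathcal L$, with identical records, makes the dense run satisfy
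$$R_{\mathcal A}\gtrsim\underbrace{\frac\Delta{\eta T}}_{\text{slope}}+\underbrace{hK\nu^2}_{\text{bowl}}+\underbrace{\frac{d\nu^2\log(eS)}T}_{\text{cone}}+\underbrace{h^6d\nu^2}_{\text{ratchet}}.$$
If the last term is omitted, the loss can be chosen convex.

Appendix A.1 contains the proof. The condition $hd\nu^2\le C^2$ says only that the standard dense noise term does not exceed the trivial bound $C^2$.

When $h$ is a constant, the ratchet puts energy of order $d\nu^2$ into one partial derivative. For large steps, the comparison of $k\nu^2$ with $d\nu^2$ in [23] is therefore attained.

**Can a different dense algorithm avoid the cone?** Take $\theta_0=0$. Call an algorithm *rotation-equivariant* if, for every orthogonal $O$, replacing each $\ell_i$ by $\ell_i\circ O^\top$ transforms its output law by $O$. Dense DP-SGD has this property under any scalar step-size and noise schedules. It keeps the property with momentum, weight decay or iterate averaging.

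**Theorem 5.2 (Lower bound for equivariant algorithms).** Suppose $d\ge8$, $\mu\le\sqrt d/4$ and $2ds^2\le\beta\Delta\le C^2$. There is a dataset in $\mathcal L$ with convex losses such that:

1. the first coordinate carries at least half of $\|\nabla L(\theta)\|^2$ at every $\theta$;
2. the output $\hat\theta$ of every $\mu$-private rotation-equivariant algorithm satisfies $\mathbb E\,(\partial_1L(\hat\theta))^2\ge ds^2/1024$.

Appendix A.2 contains the proof.

## 6 Convergence Analysis

### 6.1 Convergence Bound for Dense DP-SGD

We now show that, with small steps and exact gradients, the three convex examples are the only obstacles.

**Theorem 6.1 (Projected stationarity without a mask).** Under Assumptions 3.1 and 3.2, suppose $h\le1$ and $S\ge1$. For every family $\mathcal A$, the dense run satisfies
$$R_{\mathcal A}\le6hK\nu^2+132\,\mathcal E,$$
where
$$\mathcal E=\frac\Delta{\eta T}+\bar b+\frac{h\tau^2}B+\frac{d\nu^2\log(eS)}T+h^2d\nu^2 .$$

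For one support this has the form of (1), apart from constants and the last two terms of $\mathcal E$. Under (2), those terms equal $ds^2\log(eS)$ and $S^2ds^2/T$. The first is, up to the logarithm, the squared error of a single private gradient. The second vanishes as $T$ grows with $S$ fixed, at no cost in privacy.

**Proof sketch.** Let $\lambda=\eta\nu^2/2$. For a law $p$ with finite second moment, let $\operatorname{Ent}(p)=\int p\log p$, which is $+\infty$ if $p$ has no density. With $W_2$ the quadratic Wasserstein distance, define
$$F(p)=\int L\,dp+\lambda\operatorname{Ent}(p),\qquad M(p)=\inf_q\{F(q)+\beta W_2^2(p,q)\},\qquad \Gamma=F-M.$$
Thus $\Gamma(p)$ measures how much a small displacement can lower the free energy $F$.

Suppose some $k$ coordinates have a large gradient. A step on those coordinates lowers the loss, and a randomized version of that step costs little entropy. Hence $\Gamma$ is large.

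**Lemma 6.2 (Sparse correction).** If $L$ satisfies Assumption 3.1 and $F(p)<\infty$, then
$$\mathbb E_{\theta\sim p}\max_{A\in\mathcal A}\|P_A\nabla L(\theta)\|^2\le8\beta\,\Gamma(p)+6hK\nu^2 .$$

On the other hand, $\Gamma$ is small along the run. The usual analysis treats the noise as an error of size $hd\nu^2$. Here the noise is itself a descent step for the entropy term of $F$.

**Lemma 6.3 (Free-energy stationarity).** Under the hypotheses of Theorem 6.1, the laws $p_t$ of $\theta_t$ satisfy
$$\frac{2\beta}T\sum_{t=1}^T\Gamma(p_t)\le33\,\mathcal E .$$

Appendices B.1 and B.2 prove the lemmas. Averaging Lemma 6.2 over $p_1,\dots,p_T$ and applying Lemma 6.3 proves Theorem 6.1.

### 6.2 The Gain from a Mask at a Fixed Privacy Budget

Under calibration (2), define for the dense run
$$\mathsf{Dense}(\mathcal A)=\inf_{T\ge1,\ 0<\eta\le1/\beta}\ \sup_{\mathcal L}\ R_{\mathcal A}.$$
Define $\mathsf{Masked}(A)$ in the same way for the masked run on $A$, with $\mathcal A=\{A\}$.

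**Theorem 6.4 (Tight rates).** Suppose $2ds^2\le\beta\Delta\le C^2$, and put $Q=\beta\Delta/(ds^2)$. For one support or all supports,
$$\mathsf{Masked}(A)\asymp s\sqrt{\beta\Delta k},\qquad \mathsf{Dense}(\mathcal A)\asymp s\sqrt{\beta\Delta K}+ds^2\log(eQ).$$
Both lower bounds hold already for convex losses. In particular,
$$\frac{\mathsf{Dense}(\{A\})}{\mathsf{Masked}(A)}\asymp1+\frac{ds\log(eQ)}{\sqrt{\beta\Delta k}} .$$

Appendix B.3 contains the proof.

**Comparison with the earlier bounds.** The tuned form of (1) cannot be improved for the masked run. The dense bound it is compared with can be improved polynomially. The ratio reaches order $\sqrt{d/k}$ only when $k\asymp d$ or $Q=O(1)$. In the latter case the dense error is of the trivial order $\beta\Delta$.

When $ds\ge\sqrt{\beta\Delta K}$ and Theorem 5.2 applies, a uniformly random dense iterate is optimal among rotation-equivariant $\mu$-private algorithms, up to the factor $\log(eQ)$.

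**Corollary 6.5 (Full gradient under energy concentration).** In the setting of Theorem 6.4, consider a dataset in $\mathcal L$. Suppose that at every $\theta$ the $k$ largest coordinates of $\nabla L(\theta)$ carry at least a fraction $\alpha>0$ of its energy. Then the dense run tuned for all supports satisfies
$$\frac1T\sum_{t=1}^T\mathbb E\|G_t\|^2\lesssim\frac1\alpha\Big(s\sqrt{\beta\Delta k\log(ed/k)}+ds^2\log(eQ)\Big).$$

*Proof.* The left side is at most $R_{\mathcal A}/\alpha$, where $\mathcal A$ is the family of all supports. ∎

This parallels Corollary 6.6 of [23], but the important coordinates may change with $\theta$, and the algorithm never identifies them. Theorem 5.2 shows that a term of order $ds^2$ is needed even for $k=1$ and $\alpha=1/2$.

## 7 Conclusion and Discussion

For tuned full-batch training on $\mathcal L$, in the range of Theorem 6.4, a fixed mask improves the worst-case stationarity rate by more than a constant exactly when $ds\log(eQ)\gg\sqrt{\beta\Delta k}$. Below that threshold, dense training reaches the same rate by taking smaller steps.

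The result has several limitations.

- It compares worst-case stationarity on $k$ coordinates. It does not compare losses, test accuracy, or the two runs on each individual dataset.
- The masked lower bound concerns a support fixed in advance. The dense upper bound applies to every learned support as well.
- Both runs use the same clipping norm. Masking before clipping may permit a smaller norm or reduce clipping bias, which would be a separate benefit.
- The step-size term is not tight: we prove $h^2d\nu^2$ above and $h^6d\nu^2$ below. This gap does not affect Theorem 6.4, but it leaves open how many steps the dense run needs.

## Appendix A. Proofs for the Lower-Bound Analysis

For a closed convex set $\Omega$ and $\gamma>0$, let
$$H_{\Omega,\gamma}(\theta)=\int_0^{\operatorname{dist}(\theta,\Omega)}\min\{\beta r,\gamma\}\,dr .$$
This is a Moreau envelope of $\gamma\operatorname{dist}(\cdot,\Omega)$, so it is convex, $\beta$-smooth and $\gamma$-Lipschitz. Its gradient has length $\min\{\beta\operatorname{dist}(\theta,\Omega),\gamma\}$ and points along $\theta-\Pi_\Omega\theta$, where $\Pi_\Omega$ is the projection onto $\Omega$.

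Write $\theta=(u,y)\in\mathbb R\times\mathbb R^{d-1}$ and $\Omega_0=\{\|y\|\le u\}$. The residual $\theta-\Pi_{\Omega_0}\theta$ lies in the polar cone $-\Omega_0$. Also, $\|y\|-u$ is $\sqrt2$-Lipschitz and nonpositive on $\Omega_0$. For $H=H_{\Omega_0,\gamma}$ these facts give
$$-\partial_1H\ge\|\nabla_yH\|,\qquad -\partial_1H\ge\min\Big\{\frac\beta2(\|y\|-u)_+,\frac\gamma{\sqrt2}\Big\}. \tag{3}$$

For $\xi\sim\mathcal N(0,I_m)$, the Paley–Zygmund inequality gives
$$\Pr[\|\xi\|^2\ge m/4]\ge3/16. \tag{4}$$

### A.1 Proof of Theorem 5.1

It suffices to obtain each term with its own loss and then take the worst of the four. All records carry that loss, so $g_t=G_t$. Relabel the coordinates so that coordinate 1 lies in a member of $\mathcal A$. By translating the loss, we may choose $\theta_0$ freely.

*Step 1: The slope.* Let $\gamma^2=\beta\Delta/(1+S)\le C^2$. Take $L=H_{\{u\le0\},\gamma}$ and $\theta_0=(\Delta/\gamma)e_1$, so that $L(\theta_0)\le\Delta$.

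At each time $t\le T$, the accumulated noise displacement of $u$ is nonnegative with probability $1/2$. On that event,
$$u_t\ge\Delta/\gamma-\eta T\gamma=\gamma/\beta,$$
and so $\partial_1L(\theta_t)=\gamma$. Therefore
$$R_{\mathcal A}\ge\frac{\beta\Delta}{2(1+S)}. \tag{5}$$
This holds for every $S>0$. For $S\ge2$ it is of order $\Delta/(\eta T)$.

*Step 2: The bowl.* Take $L=H_{\{0\},C}$ and $\theta_0=0$. The gradient step sends a point of norm $r$ to a point of norm at least $(1-h)r$. Moreover, $\|re_1+\eta\nu\xi\|$ is stochastically increasing in $r\ge0$. By induction, $\|\theta_t\|$ stochastically dominates $\|z_t\|$, where $z_0=0$ and $z_{t+1}=(1-h)z_t+\eta\nu\xi_t$.

For $t\ge1/h$, the coordinates of $z_t$ are independent centered Gaussians with variance
$$\eta^2\nu^2\,\frac{1-(1-h)^{2t}}{h(2-h)}\ge\frac{\eta^2\nu^2}{3h}.$$
By (4) and $hd\nu^2\le C^2$, it follows that $\mathbb E\|G_t\|^2\ge hd\nu^2/64$.

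The law of $G_t$ is rotation-invariant, so
$$\mathbb E\max_A\|P_AG_t\|^2=\frac{\mathbb E\|G_t\|^2}d\ \mathbb E\max_A\|P_A\xi\|^2 .$$
For one support, the last expectation equals $k$. For all supports, take $k$ disjoint blocks of size $m=\lfloor d/k\rfloor$ and select the largest coordinate in each. Since $\mathbb E\max_{j\le m}\xi_j^2\gtrsim\log(em)$, the expectation is $\gtrsim K$.

Because $S\ge2$, at least half of the times $1,\dots,T$ satisfy $t\ge1/h$. Hence $R_{\mathcal A}\gtrsim hK\nu^2$. Steps 1 and 2 are also valid in dimension one.

*Step 3: The cone.* Take $L=H_{\Omega_0,C}$ and $\theta_0=0$. Put
$$a_t=-\partial_1L(\theta_t)\ge0,\qquad \Sigma_t=\sum_{j<t}a_j,\qquad (Z^u_t,Z^y_t)=-t^{-1/2}\sum_{j<t}\xi_j,$$
and note that $a_0=0$. The gradient steps move $u$ by $\eta\Sigma_t$. By (3), they move $y$ by at most the same distance. Thus
$$\|y_t\|-u_t\ge\eta\nu\sqrt t\,(\|Z^y_t\|-Z^u_t)-2\eta\Sigma_t .$$

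By (4), the event $E_t=\{\|Z_t^y\|^2\ge d/8,\ Z_t^u\le0\}$ has probability at least $3/32$. We claim that on $E_t$, for $t\ge1/h$,
$$a_t+\Sigma_t/t\ge\nu\sqrt{d/(32t)}. \tag{6}$$
If $a_t\ge C/\sqrt2$, this follows from $C^2\ge hd\nu^2\ge d\nu^2/t$. Otherwise (3) gives
$$2a_t/\beta\ge\eta\nu\sqrt{td/8}-2\eta\Sigma_t.$$
Dividing by $2\eta t$ and using $ht\ge1$ proves (6).

Hardy's inequality gives $\sum_{t=1}^T(\Sigma_t/t)^2\le4\sum_{t=1}^Ta_t^2$. With the triangle inequality and (6), this yields
$$9\sum_{t=1}^T\mathbb Ea_t^2\ge\frac3{32}\cdot\frac{d\nu^2}{32}\sum_{1/h\le t\le T}\frac1t .$$
The last sum is at least
$$\log\frac{T+1}{1/h+1}=\log\frac{S+h}{1+h}\ge\log\frac{S+1}2\gtrsim\log(eS).$$
Hence $R_{\mathcal A}\gtrsim d\nu^2\log(eS)/T$.

*Step 4: The ratchet.* Let $f(x)=\sin x+\frac12\sin2x$ and $\phi=f'=\cos x+\cos2x$. Let $O$ be an orthogonal matrix with first row $d^{-1/2}(1,\dots,1)$. Put $a=c_0h$, where the constant $c_0\le1/3$ is fixed below, and define
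$$L(\theta)=a\eta\nu^2\sum_{j=1}^df(x_j),\qquad x=\frac{O^\top\theta}{\eta\nu}.$$
The Hessian has norm at most $3a/\eta\le\beta$. The gradient has norm at most $2a\nu\sqrt d\le C$. Start with every $x_j$ at the same minimizer of $f$, so the initial gap is zero.

Each $x_j$ then follows the chain $X_{t+1}=X_t-a\phi(X_t)+\zeta_t$, with $\zeta_t$ standard normal. Consequently $\mathbb E\,\partial_1L(\theta_t)=a\nu\sqrt d\,\mathbb E\phi(X_t)$. Write $\langle\chi\rangle=T^{-1}\sum_{t=1}^T\mathbb E\chi(X_t)$. Jensen's inequality gives
$$R_{\mathcal A}\ge a^2d\nu^2\langle\phi\rangle^2. \tag{7}$$

*Step 5: The drift of the ratchet.* For a trigonometric polynomial $\chi$, let $\overline\chi$ be its mean over a period. Let $J$ be the operator that removes the constant term and multiplies frequency $j$ by $\rho_j=1/(e^{j^2/2}-1)$.

The function $\psi=\chi-\overline\chi+J\chi$ satisfies $\mathbb E\psi(x+\zeta)=J\chi(x)$. Therefore
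$$\mathbb E\psi(X_{t+1})=\mathbb E\,(J\chi)(X_t-a\phi(X_t)).$$
Subtract $\mathbb E\psi(X_t)$, expand in $a$, and average over $t$. The left side telescopes, leaving
$$\langle\chi\rangle=\overline\chi-a\langle\phi\,(J\chi)'\rangle+\frac{a^2}2\langle\phi^2(J\chi)''\rangle+O_\chi(a^3+1/T). \tag{8}$$

In particular, $\langle\chi\rangle=\overline\chi+O_\chi(a+1/T)$ for every $\chi$. Put $w=J\phi=\rho_1\cos x+\rho_2\cos2x$. Apply the last estimate to the second term of (8), integrate by parts, and use the self-adjointness of $J$. This gives
$$\langle\chi\rangle=\overline\chi+a\,\overline{w'\chi}+O_\chi(a^2+1/T).$$
Apply this to the odd function $\phi w'$, and substitute the result into (8) with $\chi=\phi$:
$$\langle\phi\rangle=\kappa a^2+O(a^3+1/T),\qquad \kappa=\tfrac12\overline{\phi^2w''}-\overline{\phi\,(w')^2}.$$

Multiplying out the trigonometric polynomials gives
$$\overline{\phi^2w''}=-\frac{\rho_1}2-\rho_2,\qquad \overline{\phi\,(w')^2}=\rho_1\rho_2-\frac{\rho_1^2}4 .$$
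Since $1.54<\rho_1<1.55$ and $\rho_2>0.15$,
$$\kappa=\tfrac14\rho_1(\rho_1-1)-\rho_2\big(\rho_1+\tfrac12\big)<-0.09 .$$

Choose $c_0$ small and then a constant $C_0$ large. For $T\ge C_0/h^2$ we get $|\langle\phi\rangle|\ge0.04a^2$, and (7) gives $R_{\mathcal A}\gtrsim h^6d\nu^2$. For smaller $T$, Step 3 already gives $R_{\mathcal A}\gtrsim d\nu^2/T\gtrsim h^6d\nu^2$. ∎

### A.2 Proof of Theorem 5.2

*Step 1: The dataset.* Let $m=\lfloor\sqrt d/(4\mu)\rfloor$ and $\gamma=Cm/N$. The hypotheses give $1\le m\le N$ and $s\sqrt d/16\le\gamma\le s\sqrt d/8$.

Put $r=\sqrt2\gamma/\beta$ and $L=H_{\Omega_0+re_1,\gamma}$. Give $m$ records the $C$-Lipschitz loss $(N/m)L$, and give the others the zero loss. Since $L(0)\le\gamma r\le\Delta$, the dataset lies in $\mathcal L$.

The first claim follows from (3). Also by (3), $(\partial_1L)^2\ge\gamma^2/2$ outside the set $E=\{u>\|y\|\}$.

*Step 2: The output usually misses $E$.* Let $\mathsf P$ be the output law on this dataset, and let $\mathsf P_0$ be the output law when all losses are zero. Equivariance makes $\mathsf P_0$ rotation-invariant. For a standard Gaussian vector $(Z^u,Z^y)$, we therefore have
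$$\mathsf P_0(E)\le\Pr[Z^u>\|Z^y\|]\le\mathbb Ee^{-\|Z^y\|^2/2}=2^{-(d-1)/2}\le e^{-d/4}.$$

Group privacy gives $\mathrm{KL}(\mathsf P\|\mathsf P_0)\le m^2\mu^2/2\le d/32$. By data processing,
$$\mathsf P(E)\log\frac1{\mathsf P_0(E)}\le\frac d{32}+\log2.$$
Thus $\mathsf P(E)\le1/8+(4\log2)/d\le1/2$. It follows that $\mathbb E(\partial_1L(\hat\theta))^2\ge\gamma^2/4\ge ds^2/1024$. ∎

## Appendix B. Proofs for the Convergence Analysis

All laws below have finite second moments. For $t\ge1$, the law $p_t$ has a bounded density, so $F(p_t)$ is finite. We use the following published result.

**Fact (Durmus, Majewski and Miasojedow [9, Lemma 5]).** Let $p$ and $q$ have finite second moments, with $\operatorname{Ent}(q)<\infty$. For $\varsigma>0$, let $p'=p*\mathcal N(0,\varsigma^2I_d)$. Then
$$W_2^2(p',q)\le W_2^2(p,q)+\varsigma^2\big(\operatorname{Ent}(q)-\operatorname{Ent}(p')\big). \tag{9}$$

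### B.1 Proof of Lemma 6.2

Draw $\theta\sim p$. Let $A=A(\theta)$ attain the maximum, with ties broken in a fixed order, and put $X=\mathbb E\|P_A\nabla L(\theta)\|^2$. With an independent $\xi\sim\mathcal N(0,I_d)$, set
$$w=\frac1{4\beta}P_A\nabla L(\theta)+\sqrt{\lambda/\beta}\,P_A\xi .$$
Let $q$ be the law of $\theta-w$.

*Step 1: Loss and transport cost.* By smoothness and $W_2^2(p,q)\le\mathbb E\|w\|^2$,
$$\int L\,dq-\int L\,dp+\beta W_2^2(p,q)\le-\frac X{4\beta}+\frac{3\beta}2\mathbb E\|w\|^2=-\frac{5X}{32\beta}+\frac32k\lambda .$$

*Step 2: Entropy cost.* Let $Y=(A,w)$. Since $\operatorname{Ent}$ is convex and translation-invariant,
$$\operatorname{Ent}(q)\le\mathbb E\operatorname{Ent}\big(\mathrm{law}(\theta-w\mid Y)\big)=\mathbb E\operatorname{Ent}\big(\mathrm{law}(\theta\mid Y)\big)=\operatorname{Ent}(p)+I(\theta;Y).$$
For any reference law $\pi$, the mutual information $I(\theta;Y)$ is at most $\mathbb E\,\mathrm{KL}(\mathrm{law}(Y\mid\theta)\,\|\,\pi)$. Let $\pi$ draw $A$ uniformly from $\mathcal A$ and then draw $w\sim\mathcal N(0,(\lambda/\beta)P_A)$. This gives
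$$I(\theta;Y)\le\log|\mathcal A|+\frac X{32\beta\lambda}.$$

*Step 3: Combining the costs.* By the definition of $M$,
$$\Gamma(p)\ge F(p)-F(q)-\beta W_2^2(p,q)\ge\frac X{8\beta}-\frac32K\lambda .$$
Since $12\beta\lambda=6h\nu^2$, the lemma follows. ∎

### B.2 Proof of Lemma 6.3

Write
$$L_t=\mathbb EL(\theta_t),\qquad M_t=M(p_t),\qquad D=\frac\Delta{\eta T},\qquad v=\frac{\tau^2}B,\qquad V=v+d\nu^2.$$
Put $m_t=G_t+b_t$ and $\bar m=T^{-1}\sum_{t<T}\mathbb E\|m_t\|^2$.

*Step 1: Standard estimates.* Smoothness and the identity $2\langle G_t,m_t\rangle=\|G_t\|^2+\|m_t\|^2-\|b_t\|^2$ give, for $h\le1$,
$$L_{t+1}-L_t\le\frac\eta2\big(\mathbb E\|b_t\|^2-\mathbb E\|G_t\|^2+hV\big).$$
Summing over $t$, and using $\|m_t\|^2\le2\|G_t\|^2+2\|b_t\|^2$, yields
$$\frac{2(L_T-L_0)}{\eta T}\le\bar b+hV,\qquad \bar m\le4D+4\bar b+2hV. \tag{10}$$
Splitting the displacement into its predictable part and its martingale part gives
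$$\mathbb E\|\theta_T-\theta_0\|^2\le2\eta^2T^2\bar m+2\eta^2TV. \tag{11}$$

*Step 2: Total decrease of the envelope.* Choosing $q=\mathcal N(\theta_0,(\lambda/\beta)I_d)$ in the definition of $M_0$ gives
$$M_0\le L_0+\lambda d-\frac{\lambda d}2\log\frac{2\pi\lambda}\beta .$$

For any $q$, the KL divergence from $q$ to $\mathcal N(\theta_0,(S^2\lambda/\beta)I_d)$ is nonnegative. Hence
$$\lambda\operatorname{Ent}(q)\ge-\frac{\lambda d}2\log\frac{2\pi\lambda}\beta-\lambda d\log S-\frac\beta{2S^2}\int\|z-\theta_0\|^2dq .$$
The integral is at most $2\mathbb E\|\theta_t-\theta_0\|^2+2W_2^2(p_t,q)$. Since $S\ge1$, the penalty $\beta W_2^2$ in the definition of $M$ absorbs the second part. Thus every $M_t$ is finite, and
$$M_0-M_T\le\Delta+\lambda d\log(eS)+\frac\beta{S^2}\mathbb E\|\theta_T-\theta_0\|^2 .$$

Now apply (10), (11) and the inequality $hV/S\le hv+d\nu^2/T$:
$$\begin{aligned}\frac{M_0-M_T}{\eta T}&\le D+\frac{d\nu^2\log(eS)}{2T}+\frac{2\bar m}S+\frac{2hV}{S^2}\\&\le9D+8\bar b+6hv+\frac{7d\nu^2\log(eS)}T\ \le\ 9\mathcal E .\end{aligned}\tag{12}$$

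*Step 3: One step in Wasserstein distance.* Fix $q$ with $F(q)<\infty$, and let $W=W_2(p_t,q)$. Couple $Z\sim q$ optimally with $\theta_t$, so that given $\theta_t$ it is independent of the rest of the run. Then
$$\mathbb E\|\theta_t-\eta g_t-Z\|^2=W^2+2\eta\,\mathbb E\langle G_t+b_t,Z-\theta_t\rangle+\eta^2\mathbb E\|g_t\|^2 .$$
Smoothness and Young's inequality give
$$\langle G_t+b_t,Z-\theta_t\rangle\le L(Z)-L(\theta_t)+\beta\|Z-\theta_t\|^2+\frac{\|b_t\|^2}{2\beta}.$$

Apply (9) to the law of $\theta_t-\eta g_t$, with $\varsigma^2=\eta^2\nu^2=2\eta\lambda$. Writing $e_t=\mathbb E\|b_t\|^2+h\,\mathbb E\|g_t\|^2$, we obtain
$$W_2^2(p_{t+1},q)\le(1+2h)W^2+2\eta\big(F(q)-F(p_{t+1})+L_{t+1}-L_t\big)+\frac\eta\beta e_t .$$

*Step 4: One step of the envelope.* Multiply the last inequality by $\beta$ and add $F(q)$. The left side is then at least $M_{t+1}$, so
$$M_{t+1}\le(1+2h)\big(F(q)+\beta W^2\big)-2hF(p_{t+1})+2h(L_{t+1}-L_t)+\eta e_t .$$
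Take the infimum over $q$, and substitute $F(p_{t+1})=M_{t+1}+\Gamma(p_{t+1})$:
$$2h\,\Gamma(p_{t+1})\le(1+2h)(M_t-M_{t+1})+2h(L_{t+1}-L_t)+\eta e_t .$$

*Step 5: Summation.* Sum over $t<T$ and divide by $\eta T$. By (10), (12) and $\mathbb E\|g_t\|^2\le\mathbb E\|m_t\|^2+v$,
$$\begin{aligned}\frac{2\beta}T\sum_{t=1}^T\Gamma(p_t)&\le27\mathcal E+h(\bar b+hV)+\bar b+h(\bar m+v)\\&\le27\mathcal E+4D+6\bar b+4hv+3h^2d\nu^2\ \le\ 33\,\mathcal E .\qquad∎\end{aligned}$$

### B.3 Proof of Theorem 6.4

On $\mathcal L$ with full batches, we have $\bar b=0$ and may take $\tau=0$. Calibration (2) gives
$$\frac\Delta{\eta T}=\frac{\beta\Delta}S,\qquad h\nu^2=Ss^2,\qquad \frac{\nu^2}T=s^2 .$$
Also $Q\ge2$ and $K\le2d$. Let $\Phi=s\sqrt{\beta\Delta K}+ds^2\log(eQ)$, and note that $\Phi\le2\beta\Delta$.

*Step 1: Dense upper bound.* Choose
$$S=\min\{Q,\sqrt{Qd/K}\}\ge1,\qquad T=\lceil S^2\rceil,\qquad h=S/T.$$
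Then $h\le1$ and $h^2d\nu^2\le ds^2$. Theorem 6.1 gives
$$R_{\mathcal A}\lesssim\frac{\beta\Delta}S+SKs^2+ds^2\log(eS)\lesssim\Phi .$$

*Step 2: Dense lower bound.* Fix any $T$ and $\eta\le1/\beta$. We use only the convex examples.

- If $S<2$, then (5) gives $R_{\mathcal A}\gtrsim\beta\Delta\gtrsim\Phi$.
- If $2\le S\le Q$, then $hd\nu^2=Sds^2\le C^2$. Theorem 5.1 gives
$$R_{\mathcal A}\gtrsim\beta\Delta/S+SKs^2+ds^2\log(eS).$$
The first two terms sum to at least $2s\sqrt{\beta\Delta K}$. The first and third sum to $ds^2(Q/S+\log(eS))\ge ds^2\log(eQ)$.
- If $S>Q$, apply Theorem 5.1 with the smaller smoothness constant $\beta Q/S$. The resulting dataset still lies in $\mathcal L$, and its normalized training length is $Q$. Hence
$$R_{\mathcal A}\gtrsim QKs^2+ds^2\log(eQ).$$
This is $\gtrsim\Phi$, because $QKs^2+ds^2\ge2s\sqrt{\beta\Delta K}$.

*Step 3: Masked upper bound.* Apply (1) with $T+1$ steps and discard the term $t=0$. This gives $R_{\{A\}}\le2\beta\Delta/S+2Sks^2$. Choose $S=\sqrt{\beta\Delta/k}/s$ and $T=\lceil S\rceil$.

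*Step 4: Masked lower bound.* On losses that depend only on the coordinates in $A$, the masked run is the dense run in dimension $k$. Repeat Step 2 with $d=K=k$, using only the slope and the bowl. The three cases give lower bounds of order $\beta\Delta$, $\beta\Delta/S+Sks^2$ and $\beta\Delta$. Each is at least of order $s\sqrt{\beta\Delta k}$. ∎
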